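\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\XM}{X_{+,M}}
\newcommand{\Xm}{X_{+,m}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}

\title{A superlinearly convergent iteration for the maximal solution of
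stabilizable discrete-time algebraic Riccati equations with semidefinite state weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-time algebraic Riccati equations with a stabilizable pair
$(A,B)$, a positive definite control weight and a positive semidefinite state
weight. Chiang and Fan proved that their accelerated fixed-point iteration
converges to the maximal solution with order $r$ if the closed-loop matrix has no
unimodular eigenvalue. We modify the iteration by a shift and one truncated
Cholesky elimination, and prove R-superlinear convergence with order $r$ without
that condition. A step costs $O(rn^3)$ operations, and neither a stabilizing
feedback nor any information on the unimodular eigenvalues is needed. We also give
an explicit error bound of order $k^2r^{-k}$ at step $k$ that involves no spectral
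gap. For a fixed equation, in a normwise model of arithmetic with accuracy $u\to0$,
the error after a prescribed number $O(\log\log(1/u))$ of steps is at most $u$ times
a power of $\log(1/u)$. With its usual initial matrix, the unmodified iteration has
an error of exact order $r^{-k}$ whenever a unimodular eigenvalue is present.
\end{abstract}

\noindent\textbf{Key words.} discrete-time algebraic Riccati equation, maximal
solution, almost stabilizing solution, critical case, accelerated fixed-point
iteration, doubling algorithm

\medskip
\noindent\textbf{AMS subject classifications.} 15A24, 39B42, 65F45, 65G50

\section{Introduction}\label{sec1}
The subject of this paper is the computation of the maximal solution of the
discrete-time algebraic Riccati equation (DARE)
\begin{subequations}\label{dare}
\begin{equation}
X=A^HXA-A^HXB(R+B^HXB)^{-1}B^HXA+C^HC,
\end{equation}
which we write in the compact form
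\begin{equation}
X=\cR(X):=H+A^HX(I+GX)^{-1}A .
\end{equation}
\end{subequations}
Here $A\in\bC^{n\times n}$, $B\in\bC^{n\times m}$, $C\in\bC^{l\times n}$,
$G=BR^{-1}B^H$ and $H=C^HC$. Hermitian matrices are compared in the Loewner order.
Our standing assumptions are
\begin{equation}\label{ass}
R>0,\qquad H\ge0,\qquad (A,B)\ \text{is stabilizable}.
\end{equation}
The sets of Hermitian and of positive semidefinite $n\times n$ matrices are
$\mathbb H_n$ and $\mathbb N_n$. We write $\|\cdot\|$ for the Euclidean or spectral
norm, $\rho(\cdot)$ for the spectral radius, $\cR^{(N)}$ for the $N$-fold composition
of $\cR$, and $T_X=(I+GX)^{-1}A$ for the closed-loop matrix of $X$.

Equation \eqref{dare} belongs to the problem of minimizing
$\sum_k(x_k^HHx_k+u_k^HRu_k)$ along $x_{k+1}=Ax_k+Bu_k$. Under \eqref{ass} it has a
minimal positive semidefinite solution $\Xm$ and a maximal Hermitian solution
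$\XM$. The latter is positive semidefinite and almost stabilizing, that is,
$\rho(T_{\XM})\le1$; see \cite[Chapter 13]{LR} and \cite[Section 3.1]{CF}. Put
\[
T:=T_{\XM},\qquad
\varrho:=\max\{|\lambda| : \lambda\ \text{is an eigenvalue of}\ T,\ |\lambda|<1\},
\]
with $\varrho=0$ if there is no such eigenvalue. Thus $\varrho<1$ always. The case
$\rho(T)=1$ is called \emph{critical}.

The accelerated fixed-point iteration (AFPI) of Chiang and Fan \cite{CF} uses a
semigroup property \cite{LC} to evaluate $\cR^{(r^k)}$ in $k$ steps, for an integer
$r\ge2$. For $r=2$ its recursion is the structure-preserving doubling algorithm
(SDA) \cite{And,CFLW}. Starting from a matrix $\widehat X_0$ built from a stabilizing
feedback, they prove \cite[Theorem 4.3]{CF} that $\cR^{(r^k)}(0)\to\Xm$ with order
$r$ and that
\begin{equation}\label{old}
\limsup_{k\to\infty}\sqrt[r^k]{\|\cR^{(r^k)}(\widehat X_0)-\XM\|}\le\varrho^2
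\qquad\text{if }\rho(T)<1 .
\end{equation}
In the critical case they observe linear convergence with ratio $1/r$ and leave its
analysis open \cite[Remark 4.6]{CF}.

This loss of speed is typical. The plain fixed-point iteration still converges from
suitable initial matrices \cite{SGG}. For Newton's method \cite{Guo} and the SDA
\cite{CCGHLX,CFL,HL}, the critical-case theorems guarantee linear convergence, with
ratio $1/2$, under conditions on the unimodular eigenvalues; see also the recent
general framework \cite{LLXLL}. Shift techniques for related equations restore
quadratic convergence if the critical eigenvalue and its eigenvector are known
\cite{GIM,HMR}. For quadratic matrix equations with unknown unimodular eigenvalues,
Li and Meini \cite{LM} read off an invariant subspace from a singular value gap in
cyclic reduction, and treat the remaining problem by the QZ algorithm. They require
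the number of these eigenvalues, and assume that each is a double root.

The closest result for \eqref{dare} is due to Chiang \cite{Chiang}. He shows that the
AFPI converges to the \emph{minimal} solution $\Xm$ with order $r$, wherever the
closed-loop eigenvalues lie. This settles the maximal solution when $\XM=\Xm$, which
happens exactly when $(A,C)$ has no unobservable eigenvalue outside the closed unit
disk. If there are unobservable eigenvalues both on and outside the unit circle,
neither his theorem nor \eqref{old} gives fast convergence to $\XM$.

We propose a truncated AFPI that covers all equations satisfying \eqref{ass}. Its
iterates $\widetilde X_k$ cost $O(rn^3)$ operations each and have the following
properties.
\begin{enumerate}
\item They converge to $\XM$ R-superlinearly with order $r$. Moreover, the estimate in
\eqref{old} holds \emph{without the condition $\rho(T)<1$} once $\widehat X_0$ is
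replaced by $\widetilde X_k$ (Theorem~\ref{main}(i)). The number, position and Jordan
structure of the unimodular eigenvalues are arbitrary and need not be known.
\item At every step they satisfy an explicit bound of order $k^2r^{-k}$. Its constant
depends only on $r$, $n$ and a measure of stabilizability, so it does not deteriorate
as eigenvalues approach the unit circle (Theorem~\ref{main}(ii)).
\item For a fixed equation, with data and matrix operations of normwise accuracy $u$,
an error $O(u\ln^c(1/u))$ is reached in $O(\ln\ln(1/u))$ steps
(Theorem~\ref{inexact}). The constants, including $c$, depend on the equation and on
$r$. By comparison, perturbing critical data by $u$ can move the solution by $\sqrt u$.
\end{enumerate}
We also show that the unmodified AFPI has an error of exact order $r^{-k}$ in every
critical case (Proposition~\ref{slow}), so some modification is necessary.

The idea is to start the recursion from an orthogonal projector whose rank is the
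number of unobservable eigenvalues outside the closed unit disk. Singular initial
matrices have been used in Riccati recursions for stabilization \cite{GRV}, and the
collapse of noise-free Riccati recursions onto the unstable and neutral directions is
studied in \cite{BGACGJ}. What we add is that a suitable projector removes the slow
part of the error, and that the AFPI itself reveals such a projector.

Section~\ref{sec2} collects identities and auxiliary facts. Section~\ref{sec3} studies
how fast the fixed-point iteration approaches $\XM$ from various initial matrices. The
algorithm and the main theorems are in Section~\ref{sec4}. Two examples follow in
Section~\ref{sec5}, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
We use the same notion of order as \cite{CF,LC}.

\begin{definition}
A sequence $\{Y_k\}$ converges to $Y$ at least R-superlinearly with order $r>1$ if
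$\limsup_{k\to\infty}\sqrt[r^k]{\|Y_k-Y\|}<1$.
\end{definition}

\subsection{Composition and shift identities}
The identities of this subsection are standard; compare \cite{CF,LC} for composition
and \cite{BM} for shifting the unknown before doubling. We derive them to fix the
notation. For triples in $\bC^{n\times n}\times\mathbb H_n\times\mathbb H_n$ define
\begin{equation}\label{F}
F\big((A',G',H'),(A'',G'',H'')\big)
=\big(A''SA',\ G''+A''SG'(A'')^H,\ H'+(A')^HH''SA'\big),
\end{equation}
where $S=(I+G'H'')^{-1}$. For $\bX=(A',G',H')$ and $Y\in\mathbb H_n$ let
$\cR_{\bX}(Y)=H'+(A')^HY(I+G'Y)^{-1}A'$, and define the \emph{shifted triple}
\[
\bX^Y=\big((I+G'Y)^{-1}A',\ (I+G'Y)^{-1}G',\ \cR_{\bX}(Y)-Y\big).
\]

\begin{lemma}\label{alg}
All well-defined bracketings of an $F$-product have the same value. Furthermore,
whenever both sides are defined,
\[
F(\bX,\bY)^Y=F(\bX^Y,\bY^Y),\qquad (\bX^Y)^\Delta=\bX^{Y+\Delta},\qquad
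\cR_{F(\bX,\bY)}(Y)=\cR_{\bX}(\cR_{\bY}(Y)).
\]
\end{lemma}
\begin{proof}
Associate with $(A',G',H')$ the linear relation between pairs $(x,p)$ and $(x',p')$
given by
\[
x'=A'x-G'p',\qquad p=H'x+(A')^Hp'.
\]
The relation determines the triple. Eliminating the middle pair from two consecutive
relations gives the relation of \eqref{F}. Substituting $p=q+Yx$ and $p'=q'+Yx'$ gives
the relation of the shifted triple. Composition of relations is associative and
commutes with this substitution, and two substitutions add up. The last identity
follows from associativity and $F(\bX,(0,0,Y))=(0,0,\cR_{\bX}(Y))$.
\end{proof}

Let $\bX_1=(A,G,H)$ and $\bX_{N+1}=F(\bX_N,\bX_1)$, and write $\bX_N=(A_N,G_N,H_N)$.
By induction these triples exist, $G_N,H_N\ge0$, and
\begin{equation}\label{RN}
\cR^{(N)}(Z)=H_N+A_N^HZ(I+G_NZ)^{-1}A_N,\qquad Z\ge0 .
\end{equation}
For $Y\ge0$ and $a,b\ge1$ we have
\begin{equation}\label{flow}
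F(\bX_a^Y,\bX_b^Y)=\bX_{a+b}^Y .
\end{equation}
The left side is defined because the matrix to be inverted is
$(I+G_aY)^{-1}(I+G_a\cR^{(b)}(Y))$.

For $Y\ge0$ put $\Gamma_Y=(I+GY)^{-1}G\ge0$. If $Z\ge0$ and $\Delta=Z-Y$, then
$(I+\Gamma_Y\Delta)^{-1}=(I+GZ)^{-1}(I+GY)=I-\Gamma_Z\Delta$, and
Lemma~\ref{alg} gives
\begin{subequations}\label{diff}
\begin{align}
\cR(Z)-\cR(Y)&=T_Y^H\Delta(I+\Gamma_Y\Delta)^{-1}T_Y
=T_Y^H(\Delta-\Delta\Gamma_Z\Delta)T_Y,\label{diffa}\\
T_Z&=T_Y-\Gamma_Z\Delta T_Y.\label{diffb}
\end{align}
\end{subequations}
In particular, $\cR$ preserves the order on $\mathbb N_n$. The definition of $\cR$ also
gives
\begin{equation}\label{basic}
\cR(Y)=H+T_Y^H(Y+YGY)T_Y,\qquad \cR(tY)\ge t\,\cR(Y)\quad(0\le t\le1).
\end{equation}

Two shifts will be used. The first is $Y=\XM$. With $\Gamma:=\Gamma_{\XM}$ we have
$\bX_1^Y=(T,\Gamma,0)$. Hence $\bX_N^Y=(T^N,W_N,0)$, where
$W_N=\sum_{j=0}^{N-1}T^j\Gamma(T^j)^H$. For $Z\ge0$ and $\Delta=Z-\XM$ it follows that
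\begin{subequations}\label{err}
\begin{align}
\cR^{(N)}(Z)-\XM&=(T^N)^H\Delta(I+W_N\Delta)^{-1}T^N,\label{erra}\\
I+W_N\Delta&=(I+G_N\XM)^{-1}(I+G_NZ).\label{errb}
\end{align}
\end{subequations}
The second is $Y=I$. Here
\begin{equation}\label{hat}
\bX_N^I=(\widehat A_N,\ I-K_N,\ X_N-I),\qquad
K_N:=(I+G_N)^{-1},\quad \widehat A_N:=K_NA_N,\quad X_N:=\cR^{(N)}(I).
\end{equation}
Note that $0<K_N\le I$. Let $V$ have orthonormal columns and let $\kappa>0$. A further
shift by $-VV^H$, or by $-(1+\kappa)^{-1}I$, yields
\begin{subequations}\label{schur}
\begin{align}
\cR^{(N)}(I-VV^H)&=X_N-\widehat A_N^HV(V^HK_NV)^{-1}V^H\widehat A_N,\label{schura}\\
\cR^{(N)}\big(\tfrac{\kappa}{1+\kappa}I\big)&=X_N-\widehat A_N^H(K_N+\kappa I)^{-1}\widehat A_N.
\label{schurb}
\end{align}
\end{subequations}
We allow $V$ to have no columns; terms containing $V$ are then zero.

\subsection{Auxiliary facts}
Fix a matrix $P\ge0$ with
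\begin{equation}\label{P}
P\ge\cR(P)+I,\qquad\text{and put}\quad\beta:=\|P\|\ge1 .
\end{equation}
One choice is the maximal solution of \eqref{dare} with $H$ replaced by $H+I$. The
number $\beta$ measures the cost of stabilization, and it appears only in the analysis.
By \eqref{basic},
\begin{equation}\label{TP}
T_P^HPT_P\le P-I\le(1-1/\beta)P ,
\end{equation}
so $\rho(T_P)<1$. By \eqref{diffa},
$\XM-P\le\cR(\XM)-\cR(P)\le T_P^H(\XM-P)T_P$, and iterating gives $\XM\le P$. Thus
$\XM/\beta\le I\le P$, and \eqref{basic} implies
\begin{equation}\label{XNbounds}
\XM/\beta\le X_N\le P,\qquad N\ge1 .
\end{equation}

Write $\bC^n=\cE_s\oplus\cE_c$, where $\cE_s$ and $\cE_c$ are the spectral subspaces of
$T$ for $|\lambda|<1$ and $|\lambda|=1$. Let $\cN$ be the unobservable subspace of
$(A,C)$, that is, the largest $A$-invariant subspace of $\Ker H$. Let $\cU\subseteq\cN$
be the spectral subspace of $A|_{\cN}$ for $|\lambda|>1$, and put
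\[
A_{\cU}:=A|_{\cU},\qquad \nu:=n-\dim\cU .
\]
Induction with \eqref{F} shows that
\begin{equation}\label{onN}
H_Nx=0,\qquad A_Nx=A^Nx\qquad(x\in\cN).
\end{equation}
The next lemma is part of the classical structure theory of \eqref{dare}; compare
\cite{SGG,Wim}.

\begin{lemma}\label{struct}
The following statements hold.
\begin{enumerate}
\item[(i)] $\Ker\XM$ is an $A$-invariant subspace of $\cN$ on which $T=A$.
\item[(ii)] $\cE_c\subseteq\Ker\XM$.
\item[(iii)] If $\cU\ne\{0\}$, then $\XM$ is positive definite on $\cU$ and
$\rho(A_{\cU}^{-1})\le\varrho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X=\XM$.

(i) The matrix $X(I+GX)^{-1}$ is positive semidefinite with kernel $\Ker X$. So $Xx=0$
and $X=\cR(X)$ imply $Hx=0$ and $XAx=0$. Then $(I+GX)Ax=Ax$, which means $Tx=Ax$.

(ii) By \eqref{basic},
\[
\sum_{j\ge0}\big(\|CT^jx\|^2+\|G^{1/2}XT^{j+1}x\|^2\big)\le x^HXx .
\]
For $x\in\cE_c$, the vectors in this sum have the form $\sum_\lambda\lambda^jp_\lambda(j)$
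with finitely many unimodular $\lambda$ and polynomials $p_\lambda$. Such a sequence
tends to zero only if it vanishes identically. As $T\cE_c=\cE_c$, we get
$H\cE_c=\{0\}$ and $B^HX\cE_c=\{0\}$. Now $X=H+A^HXT$ gives
$A^HXx=X(T|_{\cE_c})^{-1}x$ for $x\in\cE_c$. If $X\cE_c$ were nonzero, it would contain
an eigenvector of $A^H$ that has a unimodular eigenvalue and lies in $\Ker B^H$. This
contradicts stabilizability.

(iii) By (i), $\cU\cap\Ker X$ is invariant under $A$, and $T=A$ on it. It is therefore
zero, because $\rho(T)\le1$. If $0\ne x\in\cU$ and $Ax=\lambda x$, then
$X=H+T^HXA$ gives $0\ne Xx=\lambda T^HXx$. So $1/\bar\lambda$ is an eigenvalue of $T$
in the open unit disk.
\end{proof}

\begin{lemma}\label{inv}
Let $0\le K\le I$, $Z\ge0$ and $K+Z\ge\kappa I$ with $\kappa>0$. Then $K+(I-K)Z$ is
nonsingular, and its inverse has norm at most $6(1+\|Z\|)/\kappa$.
\end{lemma}
\begin{proof}
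Given $x$, let $f=Kx+(I-K)Zx$ and $w=x-Zx$. Then $x=f+(I-K)w$ and $Zx=f-Kw$. With
$s=w^HK(I-K)w$ we obtain
\[
x^HZx=\|f\|^2+\operatorname{Re}f^H(I-2K)w-s,\qquad x^HKx\le2\|f\|^2+2s .
\]
Both $\|f\|$ and $\|w\|$ are at most $(1+\|Z\|)\|x\|$. Hence
\[
\kappa\|x\|^2\le x^HKx+2x^HZx\le4\|f\|^2+2\|f\|\|w\|\le6(1+\|Z\|)\|f\|\|x\|.\qedhere
\]
\end{proof}

We also need a theorem of Lachance, Saff and Varga \cite{LSV}. For each $d\ge1$ there is
a polynomial $h$ of degree at most $d$ with
\begin{equation}\label{lsv}
h(0)=1,\qquad h(1)=0,\qquad
\max_{|z|\le1}|h(z)|=\Big(\cos\frac{\pi}{2d+2}\Big)^{-d-1}.
\end{equation}
This maximum is at most $e^{2/d}$, since $-\ln\cos t\le2t^2/\pi$ on $[0,\pi/4]$.

\begin{lemma}\label{poly}
If $d\ge1$ and $j\ge nd$ are integers, then $T^j\Gamma(T^j)^H\le(e^{4n/d}-1)W_j$.
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $T$, and take $h$ from
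\eqref{lsv}. The polynomial $z^dh(\lambda_i/z)$ is monic of degree $d$ and vanishes at
$\lambda_i$. Hence
\[
z^{j-nd}\prod_{i=1}^nz^dh(\lambda_i/z)=:z^j-\sum_{i<j}a_iz^i
\]
annihilates $T$. Its modulus on the unit circle is at most $e^{2n/d}$, so
$1+\sum|a_i|^2\le e^{4n/d}$ by Parseval's identity. Apply the Cauchy--Schwarz
inequality to $\Gamma^{1/2}(T^j)^Hx=\sum_{i<j}\bar a_i\Gamma^{1/2}(T^i)^Hx$.
\end{proof}

\section{The maximal solution and the fixed-point iteration}\label{sec3}
In this section $\gamma,\gamma_1,\gamma_2$ denote positive constants that do not depend
on $N$.

\subsection{A bound without a spectral gap}
We first enclose $\XM$ between two monotone sequences and bound their distance.

\begin{theorem}\label{uniform}
Assume \eqref{ass} and \eqref{P}, and let $0<\varepsilon\le1$. Put
$X_N^-=\cR^{(N)}(\varepsilon\XM)$ and $X_N^+=\cR^{(N)}(P)$. Then
$X_N^-\le\XM\le X_N^+$ and
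\[
\|X_N^+-X_N^-\|\le\frac{34\,n\beta^3\big(8n^2+\ln(1/\varepsilon)\big)}{N},\qquad N\ge1 .
\]
\end{theorem}
\begin{proof}
By \eqref{basic}, \eqref{P} and monotonicity, $X_j^-$ is nondecreasing, $X_j^+$ is
nonincreasing, and $\XM$ lies between them. Thus $D_j:=X_j^+-X_j^-$ satisfies
$0\le D_j\le P$. Put
\[
g=\big(16n^3+2n\ln(1/\varepsilon)\big)/N .
\]
We must show that $\|D_N\|\le17\beta^3g$. We may assume $g<1$, and so $N>2n$. Let
$j_0=\lfloor N/2\rfloor$ and $\varphi(Y)=\ln\det(I+GY)$. The function $\varphi$ is
nondecreasing on $\mathbb N_n$, and
$\varphi(Z)-\varphi(Y)=\ln\det(I+\Gamma_Y(Z-Y))$.

\emph{Step 1: the upper sequence.} By \eqref{erra},
$X_{j_0}^+-\XM=(T^{j_0})^H\Omega T^{j_0}$, where
$\Omega=\Delta(I+W_{j_0}\Delta)^{-1}$ and $\Delta=P-\XM\ge0$. We have $\Omega\ge0$, and
the eigenvalues of $W_{j_0}\Omega$ lie in $[0,1)$. Take
$d=\lfloor N/(2n)\rfloor\ge N/(4n)$ in Lemma~\ref{poly}. The matrix
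$\Gamma(X_{j_0}^+-\XM)$ has the same eigenvalues as
$\Omega^{1/2}T^{j_0}\Gamma(T^{j_0})^H\Omega^{1/2}\le(e^{4n/d}-1)I$. Therefore
\[
\varphi(X_{j_0}^+)-\varphi(\XM)\le4n^2/d\le16n^3/N .
\]

\emph{Step 2: the lower sequence.} Now let $\Delta=(\varepsilon-1)\XM$ and $W_0=0$. From
$W_{j+1}=W_j+T^j\Gamma(T^j)^H$ and \eqref{erra},
\[
\det(I+W_{j+1}\Delta)=\det(I+W_j\Delta)\,\det\big(I+\Gamma(X_j^--\XM)\big).
\]
Multiplying these identities and using \eqref{errb}, we find
\[
\sum_{j=0}^{j_0}\big(\varphi(\XM)-\varphi(X_j^-)\big)
=\ln\frac{\det(I+G_{j_0+1}\XM)}{\det(I+\varepsilon G_{j_0+1}\XM)}\le n\ln(1/\varepsilon).
\]
The terms are nonincreasing, so the last is at most $2n\ln(1/\varepsilon)/N$. With
Step~1 and monotonicity this gives $\ln\det(I+\Gamma_{X_j^-}D_j)\le g$ for $j\ge j_0$.
Hence
\begin{equation}\label{inputdir}
\big\|\Gamma_{X_j^-}^{1/2}D_j\Gamma_{X_j^-}^{1/2}\big\|\le e^g-1\le2g,\qquad j\ge j_0 .
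\end{equation}

\emph{Step 3: passing to all directions.} Write $\|x\|_Y=(x^HYx)^{1/2}$ for $Y\ge0$, and
let $\delta_j=\max_{x\ne0}\|x\|_{D_j}/\|x\|_P\le1$. Fix $j\ge j_0$ and put $Z=X_j^-$.
By \eqref{diffb},
\[
T_Zx=T_Px+\Gamma_Z^{1/2}v,\qquad v=\Gamma_Z^{1/2}(P-Z)T_Px .
\]
By \eqref{diffa} with $Y=P$,
\[
\|v\|^2=x^H\big(\cR(P)-\cR(Z)-T_P^H(P-Z)T_P\big)x\le\|x\|_P^2 .
\]
Also $D_{j+1}\le T_Z^HD_jT_Z$, again by \eqref{diffa}. Together with \eqref{TP} and
\eqref{inputdir}, this yields
\[
\delta_{j+1}\le q\,\delta_j+\sqrt{2g},\qquad q=\sqrt{1-1/\beta}.
\]
Since $1/(1-q)\le2\beta$, we get $\delta_N\le q^{N/2}+2\beta\sqrt{2g}$. Finally
$q^N\le e^{-N/(2\beta)}\le2\beta/N$, so
\[
\|D_N\|\le\beta\delta_N^2\le\beta\big(4\beta/N+16\beta^2g\big)\le17\beta^3g.\qedhere
\]
\end{proof}

The initial matrix used in \cite{CF} is the solution of a Stein equation
\begin{equation}\label{stein}
Z=(A-BF_0)^HZ(A-BF_0)+H+F_0^HRF_0,\qquad \rho(A-BF_0)<1 .
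\end{equation}
For this choice the order $1/N$ is attained in every critical case.

\begin{proposition}\label{slow}
Assume \eqref{ass} and $\rho(T)=1$. If $Z>0$, or if $Z$ solves \eqref{stein}, then
\[
\gamma_1/N\le\|\cR^{(N)}(Z)-\XM\|\le\gamma_2/N,\qquad N\ge1 .
\]
In particular, the AFPI started from $Z$ has an error of exact order $r^{-k}$.
\end{proposition}
\begin{proof}
We claim that $\Ker Z\subseteq\Ker\XM\cap\cE_s$. This is trivial if $Z>0$. In the case
\eqref{stein}, $\Ker Z$ is invariant under $A-BF_0$, and $H$ and $F_0$ vanish on it. So it
is an $A$-invariant subspace of $\cN$ on which $A^j\to0$. For $z\in\cN$,
equation \eqref{dare} gives $z^H\XM z\le(Az)^H\XM(Az)$. Iterating shows that
$\Ker Z\subseteq\Ker\XM$, and Lemma~\ref{struct}(i) completes the proof of the claim.

Let $y$ be an eigenvector of $T^H$ for a unimodular eigenvalue. Then $y\perp\cE_s$, so
the claim gives $Z\ge\varepsilon(\XM+yy^H)$ for some $\varepsilon\in(0,1]$. By
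\eqref{basic} and \eqref{erra},
\[
\cR^{(N)}(Z)\ge\varepsilon\,\cR^{(N)}(\XM+yy^H)
=\varepsilon\Big(\XM+\frac{yy^H}{1+Ny^H\Gamma y}\Big).
\]
There is $x\in\cE_c$ with $y^Hx\ne0$, and $\XM x=0$ by Lemma~\ref{struct}(ii). Testing
with $x$ proves the lower bound. For the upper bound choose $t\ge1$ with $Z\le tP$. By
\eqref{basic}, $tP$ also satisfies the inequality in \eqref{P}, so
Theorem~\ref{uniform} applies with $tP$ in place of $P$.
\end{proof}

\subsection{Initial matrices that give exponential convergence}
Put $\eta_N=\beta\|A_{\cU}^{-N}\|^2$, with $\eta_N=0$ if $\cU=\{0\}$. This sequence
decays exponentially. The next lemma shows that $K_N$ is exponentially small on $\cU$
and at most polynomially small away from it, even in the critical case.

\begin{lemma}\label{gap}
There is $c_0\in(0,1]$ such that, for all $N\ge1$,
\begin{subequations}
\begin{align}
x^HK_Nx&\le\eta_N\|x\|^2,&&x\in\cU,\label{gapa}\\
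x^HK_Nx&\ge c_0N^{-2n}\dist(x,\cU)^2,&&x\in\bC^n.\label{gapb}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
For $x\in\cU$ let $z=A_{\cU}^{-N}x$. By \eqref{RN}, \eqref{onN} and \eqref{XNbounds},
$x^HK_Nx=z^HX_Nz\le\beta\|z\|^2$. This is \eqref{gapa}.

The pair induced by $(A,C)$ on $\bC^n/\cN$ is observable. So there is $L$ such that
$A_L=A-LC$ induces a nilpotent map on $\bC^n/\cN$. As $A_L=A$ on $\cN$, the subspace
$\cU^\perp$ is invariant under $A_L^H$, and the restriction of $A_L^H$ to it has no
eigenvalue outside the closed unit disk. Completing the square in \eqref{F} gives
\begin{align*}
G_{N+1}&=G+AG_NA^H-AG_NC^H(I+CG_NC^H)^{-1}CG_NA^H\\
&\le G+LL^H+A_LG_NA_L^H .
\end{align*}
Hence $G_N\le\sum_{j<N}A_L^j(G+LL^H)(A_L^j)^H$. For $y\in\cU^\perp$ we have
$\|(A_L^j)^Hy\|\le\gamma(j+1)^{n-1}\|y\|$, and therefore
$y^HK_N^{-1}y\le c_0^{-1}N^{2n}\|y\|^2$ for a suitable $c_0$. Take for $y$ the orthogonal
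projection of $x$ onto $\cU^\perp$. Then \eqref{gapb} follows from
$\|y\|^4=|y^Hx|^2\le(y^HK_N^{-1}y)(x^HK_Nx)$.
\end{proof}

The following estimate is the central step of the paper.

\begin{theorem}\label{fast}
Assume \eqref{ass} and let $\varrho<\theta<1$. There is a constant $\gamma$ with the
following property. If $N\ge1$, $V\in\bC^{n\times\nu}$ has orthonormal columns,
$\kappa\in(0,1]$, and
\begin{equation}\label{adm}
V^HK_NV\ge\kappa I,\qquad \kappa\ge4\eta_N,
\end{equation}
then
\[
\|\cR^{(N)}(I-VV^H)-\XM\|\le\gamma\,\kappa^{-1}N^n\theta^N .
\]
If $\cE_c=\{0\}$ or $\cU=\{0\}$, then $\theta^N$ can be replaced by $\theta^{2N}$.
\end{theorem}
\begin{proof}
Put $Z=I-VV^H$, $K=K_N$ and $E=\cR^{(N)}(Z)-\XM$. Let $\Pi_s$ and $\Pi_c=I-\Pi_s$ be the
spectral projectors of $T$ onto $\cE_s$ and $\cE_c$. Since
\[
E=\Pi_s^HE\Pi_s+E\Pi_c+(E\Pi_c)^H\Pi_s,
\]
it suffices to bound $\Pi_s^HE\Pi_s$ and $E\Pi_c$.

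\emph{The stable part.} Write any $x$ as $v+Zx$ with $v\in\Ran V$. Then
$\kappa\|v\|^2\le v^HKv\le2x^HKx+2\|Zx\|^2$, which implies $K+Z\ge(\kappa/3)I$. Let
$\Delta=Z-\XM$. By \eqref{errb} and $KG_N=I-K$,
\[
(I+W_N\Delta)^{-1}=\big(K+(I-K)Z\big)^{-1}\big(K+(I-K)\XM\big).
\]
By Lemma~\ref{inv} this matrix has norm at most $36(1+\beta)/\kappa$. Since
$\|\Delta\|\le\beta$, formula \eqref{erra} gives
\begin{equation}\label{Es}
\|\Pi_s^HE\Pi_s\|\le36\beta(1+\beta)\kappa^{-1}\|T^N\Pi_s\|^2 .
\end{equation}

\emph{The critical part.} Split $v\in\Ran V$ orthogonally along $\cU$ and $\cU^\perp$.
By \eqref{gapa} and $K\le I$,
$\sqrt\kappa\|v\|\le\|K^{1/2}v\|\le\sqrt{\eta_N}\|v\|+\dist(v,\cU)$. Hence
\begin{equation}\label{angle}
\dist(v,\cU)\ge\tfrac12\sqrt\kappa\,\|v\|,\qquad v\in\Ran V .
\end{equation}
Counting dimensions, we obtain $\bC^n=\Ran V\oplus\cU$.

Let $x\in\cE_c$. By Lemma~\ref{struct}, $x\in\cN$, $\XM x=0$ and $A^Nx=T^Nx$. Write
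$T^Nx=v+w$ with $v\in\Ran V$ and $w\in\cU$. By \eqref{angle},
$\|v\|\le2\kappa^{-1/2}\|T^Nx\|$, and so $\|w\|\le3\kappa^{-1/2}\|T^Nx\|$. The vector
$x'=x-A_{\cU}^{-N}w$ lies in $\cN$. By \eqref{onN} it satisfies $H_Nx'=0$ and
$A_Nx'=v\in\Ker Z$. Thus $\cR^{(N)}(Z)x'=0$ by \eqref{RN}, and
\[
Ex=\cR^{(N)}(Z)x=\cR^{(N)}(Z)A_{\cU}^{-N}w .
\]
Since $0\le\cR^{(N)}(Z)\le X_N\le P$, we conclude that
\begin{equation}\label{Ec}
\|E\Pi_c\|\le3\beta\kappa^{-1/2}\|A_{\cU}^{-N}\|\,\|T^N\Pi_c\|,
\end{equation}
and that $E\Pi_c=0$ if $\cE_c=\{0\}$ or $\cU=\{0\}$.

Finally, $\|T^N\Pi_s\|=O(\theta^N)$ and $\|T^N\Pi_c\|=O(N^n)$, while
$\|A_{\cU}^{-N}\|=O(\theta^N)$ by Lemma~\ref{struct}(iii). The theorem follows from
\eqref{Es} and \eqref{Ec}.
\end{proof}

\section{Acceleration and truncation of the fixed-point iteration}\label{sec4}
Theorem~\ref{fast} requires the number $\nu$ and a suitable matrix $V$. We now show that
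Cholesky elimination with diagonal pivoting finds both, and evaluates
$\cR^{(N)}(I-VV^H)$ at the same time.

\subsection{Formulation by Schur complements}
Consider the block matrix
\[
\cM_N=\begin{bmatrix}K_N&\widehat A_N\\ \widehat A_N^H&X_N\end{bmatrix}.
\]
The Schur complement of $K_N$ in it is $H_N\ge0$. Hence $\cM_N\ge0$ and
$\|\cM_N\|\le1+\beta$. An \emph{elimination step} at the index $i$ replaces the current
matrix $\cM$ by $\cM-\cM e_ie_i^H\cM/\cM_{ii}$; its \emph{pivot} is $\cM_{ii}$.

Suppose that steps are made at the indices of a set $J\subseteq\{1,\dots,n\}$, and let $V$
consist of the columns of $I_n$ indexed by $J$. By \eqref{schura}, the resulting $(2,2)$
block is $\cR^{(N)}(I-VV^H)$. The product of the pivots is $\det(V^HK_NV)$, and
$0<K_N\le I$ implies
\begin{equation}\label{det}
V^HK_NV\ge\det(V^HK_NV)\,I .
\end{equation}

\begin{lemma}\label{piv}
Let $p_N=c_0N^{-2n}/(2n)$.
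\begin{enumerate}
\item[(i)] If $|J|<\nu$, then the resulting $(1,1)$ block has a diagonal entry that is at
least $2p_N$.
\item[(ii)] If $|J|=\nu$ and all pivots were at least $p_N$, then $V^HK_NV\ge p_N^nI$, and
all diagonal entries of the resulting $(1,1)$ block are at most $\eta_Np_N^{-n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K_N$. By Lemma~\ref{gap} and the
Courant--Fischer theorem, $\mu_\nu\ge c_0N^{-2n}$ if $\nu\ge1$, and $\mu_{\nu+1}\le\eta_N$
if $\nu<n$. Let $S\ge0$ be the resulting $(1,1)$ block.

(i) The matrix $K_N-S$ has rank less than $\nu$. So
$\operatorname{tr}S\ge\|S\|\ge\mu_\nu\ge2np_N$.

(ii) The first claim follows from \eqref{det}. We have $S_{ii}=0$ for $i\in J$. For
$i\notin J$, let $K'$ be the principal submatrix of $K_N$ on $J\cup\{i\}$. Interlacing and
$K'\le I$ give $\det K'\le\mu_{\nu+1}$. Hence
$S_{ii}=\det K'/\det(V^HK_NV)\le\eta_Np_N^{-n}$.
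\end{proof}

The two kinds of pivots can be separated by a threshold that does not depend on the
equation. We take
\begin{equation}\label{tau}
\tau_N:=e^{-\ln^2N}.
\end{equation}
It decays faster than every power of $N$ and more slowly than every exponential, so
\begin{equation}\label{sep}
4\eta_Np_N^{-n}\le\tau_N\le p_N/4\qquad\text{for all large }N .
\end{equation}

\subsection{The truncated accelerated fixed-point iteration}
Let $\Phi(\bX)$ be the $r$-fold $F$-product of $\bX$ with itself, evaluated by $r-1$
applications of \eqref{F}. This is the update used in \cite{CF,LC}. Algorithm~\ref{tafpi}
applies it to the shifted triple $\bX_1^I$.

\begin{algorithm}[ht]
\caption{The truncated AFPI($r$) for the maximal solution of \eqref{dare}}\label{tafpi}
\begin{algorithmic}
\Require $A$, $G$, $H$ satisfying \eqref{ass}, and an integer $r\ge2$.
\Ensure approximations $\widetilde X_k$ to $\XM$.
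\State $\mathbf X_0=\big((I+G)^{-1}A,\ (I+G)^{-1}G,\ H-I+A^H(I+G)^{-1}A\big)$;
\For{$k=1,2,\dots$}
\State $\mathbf X_k=(\mathbf A_k,\mathbf G_k,\mathbf H_k)=\Phi(\mathbf X_{k-1})$;
\State $\cM=\begin{bmatrix}I-\mathbf G_k&\mathbf A_k\\ \mathbf A_k^H&I+\mathbf H_k\end{bmatrix}$,
\quad $J=\emptyset$;
\While{$\cM_{ii}>\tau_{r^k}$ for some $i\in\{1,\dots,n\}\setminus J$}
\State choose such an $i$ with the largest $\cM_{ii}$;
\State $\cM\gets\cM-\cM e_ie_i^H\cM/\cM_{ii}$,\quad $J\gets J\cup\{i\}$;
\EndWhile
\State $\widetilde X_k=$ the $(2,2)$ block of $\cM$;
\EndFor
\end{algorithmic}
\end{algorithm}

Each step takes $O(rn^3)$ operations. The elimination does not affect later steps, so it
can be omitted until an output is wanted. One more update of the kind that ends each AFPI
step in \cite{CF} gives, in $O(n^3)$ operations,
\begin{equation}\label{sharp}
X_k^\sharp:=\cR^{(r^k)}(\widetilde X_k)=I+\cR_{\mathbf X_k}(\widetilde X_k-I).
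\end{equation}

\subsection{Convergence analysis}
We can now prove the main theorem.

\begin{theorem}\label{main}
Let $R>0$ and $H\ge0$, let $(A,B)$ be stabilizable, and let $r\ge2$. In exact arithmetic
Algorithm~\ref{tafpi} does not break down, $\widetilde X_k\ge0$, and the following
statements hold.
\begin{enumerate}
\item[(i)] The sequences $\{\widetilde X_k\}$ and $\{X_k^\sharp\}$ converge to $\XM$ at least
R-superlinearly with order $r$. More precisely,
\[
\limsup_{k\to\infty}\sqrt[r^k]{\|\widetilde X_k-\XM\|}\le\varrho<1,\qquad
\limsup_{k\to\infty}\sqrt[r^k]{\|X_k^\sharp-\XM\|}\le\varrho^2 .
\]
If $\rho(T)<1$ or $\cU=\{0\}$, the first bound also holds with $\varrho^2$.
\item[(ii)] For every $k\ge1$, and with $\beta$ as in \eqref{P},
\[
\|\widetilde X_k-\XM\|\le\frac{68\,n\beta^3\big(8n^2+\ln(2\beta)+nk^2\ln^2r\big)}{r^k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $N=r^k$. By \eqref{flow}, all products exist and $\mathbf X_k=\bX_N^I$. So the
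elimination starts from $\cM_N$, and
\[
\widetilde X_k=\cR^{(N)}(I-VV^H)\ge0,\qquad X_k^\sharp=\cR^{(2N)}(I-VV^H),
\]
where $V$ corresponds to the final set $J$.

(i) Let $k$ be so large that \eqref{sep} holds. By Lemma~\ref{piv}(i), the loop makes at
least $\nu$ steps, and the first $\nu$ pivots are at least $2p_N$. By
Lemma~\ref{piv}(ii) it then stops. So $V$ has $\nu$ columns, and \eqref{adm} holds with
$\kappa=p_N^n$. As $1/\kappa$ grows polynomially in $N$ and $\theta\in(\varrho,1)$ is
arbitrary, Theorem~\ref{fast} gives both claims about $\widetilde X_k$.

Next, \eqref{gapb} and \eqref{angle} show that $V^HK_{2N}V\ge\kappa'I$ with
$\kappa'=c_0(2N)^{-2n}\kappa/4$. Again $1/\kappa'$ grows polynomially, so
$\kappa'\ge4\eta_{2N}$ for large $k$. Theorem~\ref{fast} with $2N$ in place of $N$ gives the
bound for $X_k^\sharp$.

(ii) Every accepted pivot exceeds $\tau_N$. So $V^HK_NV\ge\kappa I$ with $\kappa=\tau_N^n$,
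by \eqref{det}. Consequently
\[
V(V^HK_NV)^{-1}V^H\le2V\big(V^H(K_N+\kappa I)V\big)^{-1}V^H\le2(K_N+\kappa I)^{-1}.
\]
With \eqref{schur} this gives
\[
2\,\cR^{(N)}\big(\tfrac{\kappa}{1+\kappa}I\big)-X_N\le\widetilde X_k\le X_N .
\]
Take $\varepsilon=\kappa/(2\beta)$ in Theorem~\ref{uniform}. Then
$\varepsilon\XM\le\frac{\kappa}{1+\kappa}I\le I\le P$, and hence
$2X_N^--X_N^+\le\widetilde X_k\le X_N^+$. Since $X_N^-\le\XM\le X_N^+$, we obtain
$\|\widetilde X_k-\XM\|\le2\|X_N^+-X_N^-\|$. It remains to insert
$\ln(1/\varepsilon)=\ln(2\beta)+nk^2\ln^2r$.
\end{proof}

\begin{remark}
If the elimination is continued through all $n$ indices, the $(2,2)$ block becomes
$\cR^{(r^k)}(0)$. This sequence converges to $\Xm$ with order $r$ by \cite{Chiang,CF}. Thus, in
exact arithmetic and under \eqref{ass} alone, one recursion and one elimination give both
positive semidefinite extremal solutions with order $r$.
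\end{remark}

The corresponding spectral condition in \cite[Theorem 4.5(ii)]{CF}, which concerns the minimal
negative semidefinite solution $X_{-,m}$, can be dropped in the same way.

\begin{corollary}
Let $R>0$ and $H\ge0$. Suppose that $A$ is nonsingular and that
$\operatorname{rank}[A-\lambda I,\ B]=n$ for $0<|\lambda|\le1$. Apply Algorithm~\ref{tafpi} to
\[
A_*=A^{-1}(I+GA^{-H}HA^{-1})^{-1},\qquad G_*=A_*GA^{-H},\qquad H_*=A_*^HHA^{-1}.
\]
Then $-\widetilde X_k$ converges to $X_{-,m}$ at least R-superlinearly with order $r$.
\end{corollary}
\begin{proof}
By \cite[Sections 2.3.1 and 3.2.1]{CF}, these are the coefficients of a DARE that satisfies
\eqref{ass} and has the maximal solution $-X_{-,m}$. Apply Theorem~\ref{main}.
\end{proof}

\subsection{Inexact arithmetic}
When $\cU\ne\{0\}$, the matrices $A_N$ and $G_N$ of the original AFPI grow exponentially. The
shifted triples stay bounded, and this allows an analysis of rounding errors.

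We say that a computation has \emph{accuracy $u$} if the following conditions hold.
\begin{enumerate}
\item[(a)] The data $A,G,H$ are stored with errors of norm at most $u$. These errors need not
preserve rank or semidefiniteness.
\item[(b)] Each sum, product or inverse of matrices, scalars included, is returned with an error
of norm at most $\omega^3u$. This is required whenever $\omega\ge1$ bounds the norms of the
operands and of the exact result, and $\omega^3u\le1$.
\item[(c)] Hermitian quantities are stored as Hermitian matrices, comparisons are exact, and the
threshold \eqref{tau} is correct within a factor of two.
\end{enumerate}
Condition (b) has the form of the usual normwise floating-point bounds \cite{Hig}, with the
factors depending on $n$ absorbed in $u$.

\begin{theorem}\label{inexact}
Fix an equation satisfying \eqref{ass}, an integer $r\ge2$ and $\theta\in(\varrho,1)$. There are
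constants $c$ and $k_0$, depending on these, with the following property. If $k\ge k_0$, $N=r^k$
and $u\le N^{-c}\tau_N$, then Algorithm~\ref{tafpi}, run with accuracy $u$ and with elimination
at step $k$ only, returns a matrix $\widetilde X_k^u$ with
\[
\|\widetilde X_k^u-\XM\|\le\theta^N+N^cu .
\]
In particular, for $k=\lceil2\log_r\ln(1/u)\rceil$,
\[
\|\widetilde X_k^u-\XM\|=O\big(u\ln^{2c}(1/u)\big)\qquad(u\to0).
\]
\end{theorem}
\begin{proof}
The constants below do not depend on $k$ or $u$. Since $N\ge2$, constant factors can be absorbed
into powers of $N$. We regard the triples as a real normed space, and $D$ denotes the derivative.

\emph{Step 1: a single product.} Let $1\le a,b\le N$. The triples $\bX_a^I$ are bounded uniformly
in $a$, since $\|\cM_a\|\le1+\beta$. The matrix inverted in $F(\bX_a^I,\bX_b^I)$ is
$K_a+(I-K_a)X_b$. Let $Q$ be the orthogonal projector onto $\cU^\perp$. By \eqref{gapb} and
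\eqref{XNbounds},
\[
K_a+X_b\ge c_0\beta^{-1}N^{-2n}(Q+\XM),
\]
and $Q+\XM>0$ by Lemma~\ref{struct}(iii). By Lemma~\ref{inv}, the inverse has norm $O(N^{2n})$.
Formula \eqref{F} consists of this inverse and a fixed number of sums and products. So on a ball
of inverse polynomial radius about $(\bX_a^I,\bX_b^I)$, the map $F$ is defined and its first two
derivatives are bounded by a polynomial in $N$.

As $r$ is fixed, there is $c_1$ such that the following holds for all $j<k$ and $u\le N^{-c_1}$.
On the ball of radius $N^{-c_1}$ about $\mathbf X_j$, the map $\Phi$ is defined, its second
derivative has norm at most $N^{c_1}$, and its evaluation with accuracy $u$ has error at most
$N^{c_1}u$. The error in the computed $\mathbf X_0$ is also at most $N^{c_1}u$.

\emph{Step 2: linear propagation.} Let $i+j\le k$, $s=r^i$ and $a=r^j$. For $\bY$ near
$\mathbf X_j=\bX_a^I$, the iterate $\Phi^i(\bY)$ is a product of $s$ copies of $\bY$. By
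\eqref{flow} and continuity, every bracketing of $s$ factors close to $\mathbf X_j$ is defined.
By Lemma~\ref{alg} these bracketings agree. Hence $D\Phi^i(\mathbf X_j)$ is the sum, over
$t=1,\dots,s$, of the derivatives at $\mathbf X_j$ of
\[
\bY\longmapsto F\big(F(\bX_{(t-1)a}^I,\bY),\ \bX_{(s-t)a}^I\big),
\]
where a factor with subscript zero is omitted. There are at most $N$ terms, and Step~1 bounds each
by a polynomial in $N$. After enlarging $c_1$ we have $\|D\Phi^i(\mathbf X_j)\|\le N^{c_1}$.

\emph{Step 3: the computed triples.} Let $\zeta_j$ be the error in the computed $\mathbf X_j$.
Put $\xi_0=\zeta_0$ and $\xi_{j+1}=\zeta_{j+1}-D\Phi(\mathbf X_j)\zeta_j$. The chain rule gives
\[
\zeta_i=\sum_{j=0}^iD\Phi^{i-j}(\mathbf X_j)\,\xi_j .
\]
Let $c_2=2c_1+2$ and $u\le N^{-2c_2}$. If $\|\zeta_j\|\le\sqrt u$ for all $j<i$, then Step~1 and
Taylor's theorem give $\|\xi_j\|\le2N^{c_1}u$ for all $j\le i$. Then
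\[
\|\zeta_i\|\le2(k+1)N^{2c_1}u\le N^{c_2}u\le\sqrt u .
\]
By induction the computed triples exist, and $\|\zeta_k\|\le N^{c_2}u$.

\emph{Step 4: the elimination.} Choose $k_0$ so that \eqref{sep} holds. We compare the computed
elimination with the exact elimination of $\cM_N$ at the same indices. The exact intermediate
matrices lie between $0$ and $\cM_N$. Suppose a step has exact pivot at least $p_N$ and incoming
error $\delta'\le p_N/2$. Then its outgoing error is at most $\delta'+u$ times a fixed power of
$N$, provided $c$ is large. There are at most $n$ steps. So there is $c_3$ such that, for large
$c$, the error is at most $\delta:=N^{c_3}u\le\tau_N/4$ as long as all exact pivots used are at
least $p_N$.

If fewer than $\nu$ such steps have been made, Lemma~\ref{piv}(i) shows that the largest eligible
computed diagonal entry is at least $2p_N-\delta>2\tau_N$. So the loop continues, and the exact
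pivot at the chosen index is at least $2p_N-2\delta\ge p_N$. After $\nu$ steps,
Lemma~\ref{piv}(ii) shows that every eligible computed entry is at most
$\eta_Np_N^{-n}+\delta\le\tau_N/2$. So the loop stops.

Thus $\|\widetilde X_k^u-\cR^{(N)}(I-VV^H)\|\le N^{c_3}u$, where $V$ has $\nu$ columns and
satisfies \eqref{adm} with $\kappa=p_N^n$. Apply Theorem~\ref{fast} with a number in
$(\varrho,\theta)$ in place of $\theta$, and enlarge $k_0$ to absorb the polynomial factor. This
proves the first bound.

For $k=\lceil2\log_r\ln(1/u)\rceil$ we have $\ln^2(1/u)\le N\le r\ln^2(1/u)$. For small $u$ it
follows that $k\ge k_0$, $u\le N^{-c}\tau_N$ and $\theta^N\le u$. This proves the second bound.
\end{proof}

\section{Examples}\label{sec5}
Both examples are solved in closed form. The figures below come from the formulas and are not the
output of floating-point experiments.

\begin{example}
Let
\[
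A=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad R=1,\qquad H=0 .
\]
Then $\Xm=0$ and $\XM=\operatorname{diag}(0,3)$, and $T$ has the eigenvalues $1$ and $1/2$. So
neither \eqref{old} nor the result of \cite{Chiang} applies to $\XM$. We have $A_N=A^N$ and
\[
K_N^{-1}=\begin{bmatrix}N+1&2^N-1\\2^N-1&(4^N+2)/3\end{bmatrix}.
\]
The $(1,1)$ entries of $X_N$ and $K_N$ coincide and are at least $1/(N+1)$. So the untruncated
iterate has error at least $1/(N+1)$. For $N=r^k\ge4$ the algorithm eliminates the index $1$ and
rejects the next pivot, which is $3/(4^N+2)$. Hence
\[
\widetilde X_k=\cR^{(N)}(e_2e_2^H)=\operatorname{diag}\Big(0,\ 3-\frac{6}{4^N+2}\Big).
\]
For $r=2$ the errors are as follows.
\begin{center}
\begin{tabular}{c|cc}
\hline
$k$ & lower bound for $\|X_{2^k}-\XM\|$ & $\|\widetilde X_k-\XM\|$\\
\hline\hline
2 & $1/5$ & $2.3\times10^{-2}$\\
3 & $1/9$ & $9.2\times10^{-5}$\\
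4 & $1/17$ & $1.4\times10^{-9}$\\
5 & $1/33$ & $3.3\times10^{-19}$\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}\label{ex2}
Let $n=1$, $A=G=1$ and $H=0$, so that $\XM=0$. If $H$ is stored as $u$, the maximal solution of the
stored equation is $(u+\sqrt{u^2+4u})/2\ge\sqrt u$. An exact solver for the stored equation
therefore loses half of the digits. The algorithm in Theorem~\ref{inexact} does not, because it
stops at $N\approx\ln^2(1/u)$, before the perturbation has built up. The example also shows that
the constants of that theorem cannot be uniform over all equations near a critical one, in
contrast with the bound of Theorem~\ref{main}(ii).
\end{example}

\section{Concluding remarks}\label{sec6}
For a stabilizable DARE with $R>0$ and $H\ge0$, the slow convergence of the AFPI in the critical
case is caused by the initial matrix. A projector of the right rank restores order $r$, and a
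truncated Cholesky elimination finds one from the iterates. The resulting method also obeys an
error bound that involves no spectral gap. For each fixed equation, its attainable error in our
model of inexact arithmetic is within a polylogarithmic factor of the working accuracy.

Two limitations should be noted. The step at which superlinear convergence sets in depends on the
equation, and it is late when some eigenvalues are close to the unit circle without lying on it.
Also, the proofs use $H\ge0$, above all to place the critical subspace inside the unobservable
subspace. Critical equations with indefinite weights, which are allowed in \cite{CFL,Guo}, are
not covered.

\end{document}
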